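# Mean-Field Bounds on the Bayesian Reconstruction Error of Diagonally Dominant Gaussian Fields on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

#### abstract:
Suppose that each element of a Gaussian Markov random field is missing independently and is reconstructed by its posterior mean. We evaluate the average error on every finite network, assuming that the precision matrix is diagonally dominant. The adaptive mean-field approximation can underestimate this error by an arbitrarily large factor. We prove that an explicit integral transform of the mean-field solution nevertheless bounds the whole error covariance from both sides. The bounds lose a factor $1+\delta$ in the observation rate and a constant that depends only on $\delta$. Nothing else is assumed about the geometry, the degrees, or the sizes of the couplings. For attractive priors, including the traffic model of Kataoka, Yasuda, and Tanaka, the error at each vertex is at most the transform itself and at least one quarter of the transform at twice the rate.

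## 1 Introduction

Bayesian reconstruction fills in missing data by conditioning a prior model on the data that remain. In traffic engineering, a Gaussian Markov random field (MRF) is used in this way to estimate the densities on roads that have no sensors [1, 2]. A user of the method needs to know how the error depends on the network and on the number of sensors.

Kataoka, Yasuda, and Tanaka [1] answered this question for a fully connected model and left structured networks for future work. The difficulty is an average over the missing pattern. The error is given by the inverse of a random principal submatrix of the precision matrix, and its mean can be dominated by rare regions that contain no sensor.

Several approximations to this average are known. The coherent potential approximation [3], the adaptive Thouless–Anderson–Palmer method [4], and the theory of Gaussian process learning curves [5, 6] replace the random observations by a self-consistent deterministic term. The cavity method has been used for locally tree-like graphs [7]. The self-consistent expression is exact when the observed set is determinantal [8]. It is also provably accurate, under a stable rank condition, when the observations are sub-Gaussian linear combinations of the variables [9]. For independently observed vertices, however, it can fail by any factor (section 5.2).

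Rigorous results for independent observations are of a different kind. Matrix concentration gives one-sided, high-probability bounds with logarithmic oversampling [10]. The theories of perforated domains [11] and random traps [12] give sharp asymptotics in Euclidean geometries. We know of no earlier two-sided evaluation of the mean error that is uniform over networks.

In this paper, we give such an evaluation for diagonally dominant priors. Write the missing probability as $p=e^{-t}$, and let $G(s)$ be the mean-field covariance when a fraction $s$ of the vertices is observed. We show that the true error covariance is equivalent, up to constants and an arbitrarily small relative change of $t$, to

$$
H(t)=\int_0^\infty \lambda e^{-\lambda}\,G(t/\lambda)\,d\lambda .
$$

Thus the rare events that mean-field theory misses at one observation rate are recorded, with the correct exponential weight, by the same theory at lower rates.

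Section 2 defines the model and the mean-field equation. The results are stated in section 3 and proved in section 4. Section 5 examines specific networks and the necessity of the assumptions, and section 6 concludes. Supporting derivations are in the appendices.

## 2 Scheme of Reconstruction and Its Mean-Field Approximation

For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite, while $X\le Y$ is the entrywise order. Products of vectors are taken entrywise. For a vector $s$ and a set $U$, we write $s(U):=\sum_{i\in U}s_i$.

### 2.1 Prior Model and Missing Pattern

On an undirected graph $(V,E)$ with $V=\{1,\dots,n\}$, consider the prior

$$
P_{\rm prior}(x)\propto\exp\Big(h\cdot x-\frac12Q(x)\Big),\qquad
Q(x)=x^{\mathsf T}Ax:=\sum_{i\in V}\xi_ix_i^2+\sum_{(i,j)\in E}J_{ij}(\nabla_{ij}x)^2, \tag{1}
$$

where $\nabla_{ij}x:=x_i-\tau_{ij}x_j$. We assume throughout that $\tau_{ij}\in\{-1,1\}$, $J_{ij}>0$, and $\xi_i\ge0$, and that every connected component contains a vertex with $\xi_i>0$. We call such a prior *diagonally dominant*. It is *attractive* if all $\tau_{ij}=1$. The traffic model of [1] is the attractive case with constant $\xi$ and $J$.

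Let $A^+$ be the matrix obtained by setting all $\tau_{ij}=1$. Both $A$ and $A^+$ are positive definite.

Vertex $i$ is missing with probability $p_i=e^{-t_i}$, independently of the other vertices and of $x$. We call $t_i\in[0,\infty)$ the *observation rate*. Let $\mathcal O$ be the observed set and $\mathcal M=V\setminus\mathcal O$. Sensors with Gaussian noise are included: attach to the measured vertex a leaf with $\xi=0$, and let only the leaf be observable.

The reconstruction is the posterior mean. Its error covariance $\Sigma_{\mathcal O}$ is the inverse of the principal submatrix $A_{\mathcal M}$, extended by zeros. Equivalently,

$$
u^{\mathsf T}\Sigma_{\mathcal O}u=\max\{2u\cdot f-Q(f)\mid f=0\text{ on }\mathcal O\}. \tag{2}
$$

Our objective is to evaluate

$$
C(t):=\mathbb E[\Sigma_{\mathcal O}].
$$

The number $u^{\mathsf T}C(t)u$ is the mean square error (MSE) in reconstructing $u\cdot x$. This can be the density of one road, the total along a route, or the difference between two routes. For a constant missing probability, the error per missing vertex is $[\mathrm{MSE}]:=\operatorname{tr}C(t)/(np)$.

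### 2.2 Mean-Field Equation

The mean-field approximation replaces the random constraint in equation (2) by a penalty. For $\gamma\in[0,\infty]^V$, let

$$
\Gamma:=\operatorname{diag}(\gamma),\qquad F:=\{i\mid\gamma_i=\infty\},\qquad Q_\gamma(f):=Q(f)+\sum_{i}\gamma_if_i^2,
$$

with $\infty\cdot0=0$. The inverses of $A+\Gamma$ and $A^++\Gamma$ are taken on $V\setminus F$ and extended by zeros.

Given $s\in[0,1]^V$, the mean-field equation is

$$
F=\{i\mid s_i=1\},\qquad \gamma_i\,g_{ii}=s_i\quad(i\notin F),\qquad\text{where } g:=(A^++\Gamma)^{-1}. \tag{3}
$$

For an attractive prior, this is the usual moment-matching condition [3, 4]. Indeed, let $v_i$ be the cavity variance, defined by $1/g_{ii}=1/v_i+\gamma_i$. Equation (3) then reads $g_{ii}=(1-s_i)v_i$, which is the average of $0$ with probability $s_i$ and $v_i$ with probability $1-s_i$.

Equation (3) has a unique solution, given by a smooth convex minimization in at most $n$ variables (appendix A). We define

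$$
G(s):=(A+\Gamma)^{-1},\qquad H(t):=\int_0^\infty\lambda e^{-\lambda}\,G(t/\lambda)\,d\lambda . \tag{4}
$$

Entries of the argument of $G$ that exceed one are replaced by one. Note that $0\preceq G(s)\preceq A^{-1}$.

## 3 Overview of the Error Bounds

### 3.1 Independently Missing Observations

Our main result is the following.

**Theorem 1.** *There are absolute constants $c_0,c_1$ such that, for every diagonally dominant prior and every $t\in[0,\infty)^V$,*

$$
C(t)\succeq e^{-\lambda}\,G(t/\lambda)\qquad\text{for all }\lambda>0, \tag{5}
$$

$$
C(t)\preceq c_0\int_1^\infty\lambda^6e^{-\lambda}\,G(t/\lambda)\,d\lambda . \tag{6}
$$

*Consequently, for every $0<\delta\le1$,*

$$
\frac{\delta^2}{4}\,H\big((1+\delta)t\big)\ \preceq\ C(t)\ \preceq\ \frac{c_1}{\delta^5}\,H\Big(\frac{t}{1+\delta}\Big). \tag{7}
$$

The weights in equations (5) and (6) have the same exponential rate. The constants do not involve $n$, the degrees, or the condition number of $A$.

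For attractive priors and nonnegative $u$, the upper bound holds with constant one.

**Theorem 2.** *For every attractive prior, with $p_i=e^{-t_i}$,*

$$
G(1-p)\le C(t)\le H(t)\qquad\text{entrywise}. \tag{8}
$$

*Let $u\ne0$ have nonnegative entries, and put $\mathcal E:=u^{\mathsf T}C(t)u$ and $\Lambda:=\ln(u^{\mathsf T}A^{-1}u/\mathcal E)$. Then*

$$
\max\Big\{\frac{u^{\mathsf T}H(2t)u}{4},\ \frac{u^{\mathsf T}H(t)u}{1+\Lambda+\Lambda^2/2}\Big\}\le\mathcal E\le u^{\mathsf T}H(t)u . \tag{9}
$$

Theorem 1 has two immediate extensions.

First, it holds for every walk-summable Gaussian MRF. A positive rescaling of the variables makes such a model diagonally dominant [13], and equations (3)–(7) are covariant under this rescaling.

Second, consider a non-Gaussian prior proportional to $e^{-W(x)}$, where $W$ is twice continuously differentiable and $aA\preceq\operatorname{Hess}W\preceq bA$ with $a>0$. The Cramér–Rao and Brascamp–Lieb [14] inequalities state that, for a strongly log-concave density $e^{-W}$,

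$$
(\mathbb E\operatorname{Hess}W)^{-1}\preceq\operatorname{Cov}\preceq\mathbb E[(\operatorname{Hess}W)^{-1}].
$$

Applied to each posterior, they place its covariance between $\Sigma_{\mathcal O}/b$ and $\Sigma_{\mathcal O}/a$. Hence equation (7) holds for this prior with the additional factors $1/b$ and $1/a$.

### 3.2 Errors in the Bias Parameters

As in [1], suppose that the reconstruction model uses the biases $h_i+\varepsilon_i$. We take the $\varepsilon_i$ to have mean zero and variance $\sigma_\varepsilon^2$, and to be independent of each other, of $x$, and of $\mathcal O$.

**Corollary 3.** *Let the prior be attractive, and let $\Phi(X):=\operatorname{tr}X+\sigma_\varepsilon^2\operatorname{tr}X^2$. The expected total square error lies between $\Phi(H(2t))/16$ and $\Phi(H(t/2))$.*

### 3.3 Designed Sensor Placements

The untransformed matrix $G$ describes what can be achieved when the sensors need not be placed independently.

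**Theorem 4.** *Let the prior be diagonally dominant, and let $s\in[0,\infty)^V$.*

*(a) There is a random set $\mathcal D$ with $\mathbb P(i\in\mathcal D)\le s_i$ for all $i$ and $\mathbb E[\Sigma_{\mathcal D}]=G(s)$.*

*(b) If $0<\theta<1$ and $\mathcal O$ is any random set with $\mathbb P(i\in\mathcal O)\le\theta s_i$ for all $i$, then $\mathbb E[\Sigma_{\mathcal O}]\succeq(1-\theta)G(s)$.*

The identity in part (a) is a form of the determinantal formula of Mutný, Dereziński, and Krause [8]. Our contribution is the converse (b). With $\theta=1/2$, it shows that any placement is matched within a factor two, for all $u$ at once, by a determinantal placement with at most twice the inclusion probabilities. For the trace alone, near-optimality of determinantal sampling is known for arbitrary covariances [15].

## 4 A Random Walk Analysis of the Reconstruction Error

### 4.1 Random Walk Associated with the Mean-Field Solution

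Fix $s\in[0,1]^V$ and the solution $\gamma$ of equation (3), and put $d_i:=A_{ii}$. Add a vertex $*$ with $s_*:=1$.

Consider a random walk that, at $i\in V\setminus F$, moves to a neighbor $j$, moves to $*$, or stops, with probabilities

$$
\frac{J_{ij}}{d_i+\gamma_i},\qquad\frac{\xi_i}{d_i+\gamma_i},\qquad\frac{\gamma_i}{d_i+\gamma_i},
$$

respectively. On $F\cup\{*\}$ it stops at once. By our assumption on $\xi$, it stops almost surely. Let $R$ be the set of visited vertices, including the first and the last, and let $r_l(i):=\mathbb P_i(l\in R)$, where $i$ is the starting point.

For $l\in V\setminus F$, the Neumann series shows that the expected number of visits to $l$ is $g_{il}(d_l+\gamma_l)$. Therefore $r_l(i)=g_{il}/g_{ll}$, and a walk started at $l$ stops at $l$ with probability $\gamma_lg_{ll}=s_l$. This probability also equals $s_l$ for $l\in F\cup\{*\}$. By the strong Markov property, a walk started at $i$ stops at $l$ with probability $r_l(i)s_l$. Hence

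$$
\sum_{l\in V\cup\{*\}}s_l\,r_l(i)=1\qquad\text{for every starting point }i. \tag{10}
$$

This sum rule takes the place of geometric assumptions in what follows.

We also use the classical ground state transform (see [16]). If $f\phi$ vanishes on $F$, then

$$
Q_\gamma(f\phi)=\sum_{(i,j)\in E}J_{ij}\phi_i\phi_j(\nabla_{ij}f)^2+\sum_{i\notin F}f_i^2\,\phi_i\,[(A^++\Gamma)\phi]_i . \tag{11}
$$

It follows by summing the identity

$$
(\nabla_{ij}(f\phi))^2=\phi_i\phi_j(\nabla_{ij}f)^2+f_i^2\phi_i(\phi_i-\phi_j)+f_j^2\phi_j(\phi_j-\phi_i),
$$

which holds for either sign $\tau_{ij}$.

In proving a *lower* bound in terms of $G(s)$, we may assume that $F=\emptyset$. Indeed, $\Sigma_{\mathcal O}\succeq\Sigma_{\mathcal O\cup F}$ by equation (2). Deleting $F$ gives a prior of the form (1), with $\xi_i$ increased by $\sum_{j\in F}J_{ij}$, and leaves $G(s)$ unchanged.

### 4.2 Lower Bound

We prove equation (5). By the preceding reduction, we have $t=\lambda s$ with all $s_i<1$. Put $B:=A+\Gamma$, and define the positive semidefinite matrix

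$$
K_{ij}:=\sum_{l\in V}s_l\,r_l(i)\,r_l(j).
$$

Equation (10) gives $0\le K_{ij}\le1$.

Let $\circ$ denote the entrywise product of matrices. The vector $(A^++\Gamma)r_l$ equals $1/g_{ll}$ at $l$ and zero elsewhere. Since $s_l/g_{ll}=\gamma_l$, equation (11) gives

$$
f^{\mathsf T}(B\circ K)f=\sum_{l\in V}s_lQ_\gamma(fr_l)
=\sum_{(i,j)\in E}J_{ij}K_{ij}(\nabla_{ij}f)^2+\sum_{l\in V}\gamma_lf_l^2\le f^{\mathsf T}Bf .
$$

Thus $B\circ K\preceq B$. By Schur's product theorem, entrywise multiplication by $K$ preserves the order $\preceq$. It follows that $A\circ K^{\circ m}\preceq B\circ K^{\circ m}\preceq B$ for all $m\ge0$. Summing the exponential series, we obtain

$$
\sum_{i,j}A_{ij}e^{\lambda K_{ij}}f_if_j\le e^{\lambda}\,f^{\mathsf T}Bf . \tag{12}
$$

Next, we construct a random cutoff with mean one, in the spirit of the test functions used for perforated domains [11]. Realize $\mathcal O$ as $\{l\mid N_l\ge1\}$, where the $N_l$ are independent Poisson variables with means $t_l$. With $0^0=1$, let

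$$
\phi_i:=\prod_{l\in V}\big(1-r_l(i)\big)^{N_l}e^{t_lr_l(i)} .
$$

Since $r_l(l)=1$, the vector $\phi$ vanishes on $\mathcal O$. From $\mathbb E[z^{N_l}]=e^{t_l(z-1)}$, we find

$$
\mathbb E[\phi_i]=1,\qquad\mathbb E[\phi_i\phi_j]=e^{\lambda K_{ij}} .
$$

For a deterministic $f$, substitute $f\phi$ in equation (2), take the expectation, and use equation (12). This gives

$$
u^{\mathsf T}C(t)u\ge2u\cdot f-e^{\lambda}f^{\mathsf T}Bf .
$$

The choice $f=e^{-\lambda}B^{-1}u$ proves equation (5). ∎

### 4.3 Upper Bound

We now prove equation (6). The plan is to split a function that vanishes on $\mathcal O$ into pieces. The $k$th piece lives where the sensors are locally about $k$ times sparser than average, and it is measured with the mean-field solution at a rate of about $t/k$.

For $\lambda\ge1$, consider the walk associated with $s_i=\min(t_i/\lambda,1)$. For a fixed set $\mathcal O$, define

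$$
\eta_i:=\mathbb P_i\big(R\cap(\mathcal O\cup\{*\})=\emptyset\big),\qquad\psi_i:=1-\eta_i .
$$

**Lemma 5.** *For every $\mathcal O$ and every $f$ vanishing on $\mathcal O$, we have $Q_\gamma(f\psi)\le Q(f)$.*

*Proof.* On $F\setminus\mathcal O$ we have $\psi=0$, so $f\psi$ vanishes on $F$. For $i\notin F\cup\mathcal O$, conditioning on the first step gives $[(A^++\Gamma)\psi]_i=\xi_i$. By equation (11) and $0\le\psi\le1$,

$$
Q_\gamma(f\psi)=\sum_{(i,j)\in E}J_{ij}\psi_i\psi_j(\nabla_{ij}f)^2+\sum_{i\notin F\cup\mathcal O}\xi_i\psi_if_i^2\le Q(f).\qquad∎
$$

**Lemma 6.** *For every $i$ and every integer $m\ge4\lambda\ln\lambda$, the average over $\mathcal O$ satisfies $\mathbb E[\eta_i^m]\le e^{1-\lambda}$.*

Lemma 6 is derived from equation (10) in appendix B.

**A random partition of unity.** Fix $\alpha\in[0,1]$. For $k\ge1$, let

$$
\lambda_k:=k+\alpha,\qquad m_k:=1+\lceil2(k+1)\ln(k+1)\rceil .
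$$

Write $\gamma^{(k)},\eta^{(k)},\psi^{(k)}$ for the above objects at $\lambda=\lambda_k$, and define

$$
\chi^{(k)}:=\Big(1-(\eta^{(k)})^{m_k}\Big)\prod_{a=1}^{k-1}(\eta^{(a)})^{m_a}.
$$

We have $2(m_k-1)\ge4\lambda_k\ln\lambda_k$, so Lemma 6 gives

$$
\mathbb E\big[(\eta_i^{(k)})^{2(m_k-1)}\big]\le e^{1-k}. \tag{13}
$$

The sum of the $\chi^{(k)}$ telescopes, and $0\le1-\sum_{k\le N}\chi^{(k)}\le(\eta^{(N)})^{m_N}$. By equation (13), this remainder tends to zero in mean square. Thus, for any vector $f$ that depends on $\mathcal O$ and vanishes on $\mathcal O$,

$$
\mathbb E[f]=\sum_{k\ge1}\bar f^{(k)},\qquad\bar f^{(k)}:=\mathbb E[f\chi^{(k)}]. \tag{14}
$$

**Energy of each piece.** We claim that

$$
Q_{\gamma^{(k)}}(\bar f^{(k)})\le20\,k^2m_k^2\,e^{2-k}\,\mathbb E[Q(f)]. \tag{15}
$$

Fix $k$. Put $M_i:=(\eta_i^{(k-1)})^{m_{k-1}-1}$ if $k\ge2$, and $M_i:=1$ if $k=1$. Let $M_{ij}:=\max(M_i,M_j)$. By equation (13),

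$$
\mathbb E[M_i^2]\le e^{2-k},\qquad\mathbb E[M_{ij}^2]\le2e^{2-k}. \tag{16}
$$

Since $1-\eta^m\le m(1-\eta)$, we have

$$
0\le\chi_i^{(k)}\le M_i\min\big(1,\ m_k\psi_i^{(k)}\big). \tag{17}
$$

Regard $\chi^{(k)}$ as a polynomial in $(\eta^{(1)},\dots,\eta^{(k)})\in[0,1]^k$. Its derivative in the $a$th variable has modulus at most $m_a(\eta^{(k-1)})^{m_{k-1}-1}$, or at most $m_1$ if $k=1$. The mean value theorem gives

$$
|\chi_i^{(k)}-\chi_j^{(k)}|\le M_{ij}\sum_{a\le k}m_a|\psi_i^{(a)}-\psi_j^{(a)}|. \tag{18}
$$

We use the product rule

$$
\nabla_{ij}(f\phi)=\phi_i\nabla_{ij}f+\tau_{ij}f_j(\phi_i-\phi_j)
$$

twice. With $\phi=\psi^{(a)}$, it gives

$$
|f_j|\,|\psi_i^{(a)}-\psi_j^{(a)}|\le|\nabla_{ij}(f\psi^{(a)})|+|\nabla_{ij}f| .
$$

With $\phi=\chi^{(k)}$, and by equations (17) and (18), it then gives $|\nabla_{ij}(f\chi^{(k)})|\le M_{ij}Z_{ij}$, where

$$
Z_{ij}:=|\nabla_{ij}f|+\sum_{a\le k}m_a\Big(|\nabla_{ij}(f\psi^{(a)})|+|\nabla_{ij}f|\Big).
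$$

By Minkowski's inequality and Lemma 5,

$$
\sum_{(i,j)\in E}J_{ij}Z_{ij}^2\le\Big(1+2\sum_{a\le k}m_a\Big)^2Q(f)\le9k^2m_k^2\,Q(f).
$$

Now apply the Cauchy–Schwarz inequality to the expectation, separately on each edge and each vertex. Equations (16) and (17) yield

$$
\begin{aligned}
\sum_{(i,j)\in E}J_{ij}(\nabla_{ij}\bar f^{(k)})^2&\le\sum_{(i,j)\in E}J_{ij}\,\mathbb E[M_{ij}^2]\,\mathbb E[Z_{ij}^2]\le18k^2m_k^2e^{2-k}\,\mathbb E[Q(f)],\\
\sum_i\xi_i(\bar f_i^{(k)})^2&\le e^{2-k}\,\mathbb E[Q(f)],\\
\sum_i\gamma_i^{(k)}(\bar f_i^{(k)})^2&\le m_k^2e^{2-k}\,\mathbb E\Big[\sum_i\gamma_i^{(k)}(f_i\psi_i^{(k)})^2\Big]\le m_k^2e^{2-k}\,\mathbb E[Q(f)].
\end{aligned}
$$

The last line uses Lemma 5. Where $\gamma_i^{(k)}=\infty$, both $f_i\psi_i^{(k)}$ and $\bar f_i^{(k)}$ vanish. Adding the three lines proves equation (15).

**Summation.** Given $u$, take $f=\Sigma_{\mathcal O}u$. Then

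$$
\mathcal E:=u^{\mathsf T}C(t)u=u\cdot\mathbb E[f]=\mathbb E[Q(f)].
$$

Put $b_k:=u^{\mathsf T}G(t/\lambda_k)u$. The Cauchy–Schwarz inequality gives $(u\cdot\bar f^{(k)})^2\le b_k\,Q_{\gamma^{(k)}}(\bar f^{(k)})$. By equations (14) and (15),

$$
\mathcal E\le\sqrt{20e^2\mathcal E}\,\sum_{k\ge1}k\,m_k\sqrt{e^{-k}b_k}.
$$

Using the Cauchy–Schwarz inequality once more, together with $k^6e^{-k}\le e\lambda_k^6e^{-\lambda_k}$, we obtain

$$
\mathcal E\le c_0\sum_{k\ge1}\lambda_k^6e^{-\lambda_k}\,u^{\mathsf T}G(t/\lambda_k)u,\qquad c_0:=20e^3\sum_{k\ge1}\frac{m_k^2}{k^4}<\infty .
$$

Integration over $\alpha\in[0,1]$ proves equation (6).

It remains to deduce equation (7). By equation (5), $G((1+\delta)t/\lambda)\preceq e^{\lambda/(1+\delta)}C(t)$. Therefore

$$
H((1+\delta)t)\preceq C(t)\int_0^\infty\lambda e^{-\lambda\delta/(1+\delta)}d\lambda=\Big(\frac{1+\delta}{\delta}\Big)^2C(t)\preceq\frac4{\delta^2}\,C(t).
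$$

For the other side, substitute $\lambda=(1+\delta)\mu$ in equation (6) and use $\mu^5e^{-\delta\mu}\le(5/(e\delta))^5$. This gives $c_1=2^7(5/e)^5c_0$ and completes the proof of Theorem 1. ∎

### 4.4 Attractive Priors and Designed Placements

The next lemma collects standard properties of determinantal sets. It contains Theorem 4(a), and appendix A proves it for completeness.

**Lemma 7.** *For $s\in[0,1]^V$, there is a random set $\mathcal D$ with $\mathbb E[\Sigma_{\mathcal D}]=G(s)$ and $\mathbb P(i\in\mathcal D)\le s_i$. If the prior is attractive, then also $\mathbb P(\mathcal D\cap U=\emptyset)\le\prod_{i\in U}(1-s_i)$ for every $U\subseteq V$.*

*Proof of Theorem 2.* For a walk $\omega=(i_0,\dots,i_m)$ on the graph, let $[\omega]$ be its set of vertices, and let

$$
w(\omega):=\frac{J_{i_0i_1}\cdots J_{i_{m-1}i_m}}{d_{i_0}\cdots d_{i_m}}>0 .
$$

The Neumann series, or walk-sum formula [13], expresses $(\Sigma_{\mathcal O})_{ij}$ as the sum of $w(\omega)$ over the walks from $i$ to $j$ that avoid $\mathcal O$. Consequently,

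$$
C_{ij}(t)=\sum_{\omega:i\to j}w(\omega)\,e^{-t([\omega])},\qquad
G_{ij}(s)=\sum_{\omega:i\to j}w(\omega)\,\mathbb P(\mathcal D\cap[\omega]=\emptyset). \tag{19}
$$

With $s=1-p$, the last assertion of Lemma 7 gives the first inequality in equation (8).

With $s=\min(t/\lambda,1)$, the union bound gives $\mathbb P(\mathcal D\cap[\omega]=\emptyset)\ge(1-t([\omega])/\lambda)_+$. The second inequality in equation (8) then follows from the identity

$$
\int_0^\infty\lambda e^{-\lambda}\Big(1-\frac a\lambda\Big)_+d\lambda=e^{-a}\qquad(a\ge0). \tag{20}
$$

In equation (9), the upper bound follows from equation (8), and the first lower bound is equation (7) with $\delta=1$. Finally, equation (5) and $G\preceq A^{-1}$ give $u^{\mathsf T}G(t/\lambda)u\le\mathcal E\,e^{\min(\lambda,\Lambda)}$. Integrating against $\lambda e^{-\lambda}$ gives $u^{\mathsf T}H(t)u\le(1+\Lambda+\Lambda^2/2)\mathcal E$. ∎

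*Proof of Corollary 3.* The wrong biases shift the reconstruction by $\Sigma_{\mathcal O}\varepsilon$, so the expected total square error is $\mathbb E[\Phi(\Sigma_{\mathcal O})]$. On positive semidefinite matrices, $\Phi$ is convex and increasing for $\preceq$. Jensen's inequality and $C(t)\succeq H(2t)/4$ give the lower bound.

For two walks, $t([\omega]\cup[\omega'])\ge\big(t([\omega])+t([\omega'])\big)/2$. Expanding the square of the walk sum gives $\mathbb E[(\Sigma_{\mathcal O})_{ij}^2]\le C_{ij}(t/2)^2$. The upper bound follows from $0\le C(t)\le C(t/2)\le H(t/2)$. ∎

*Proof of Theorem 4(b).* By section 4.1, we may assume that all $s_i<1$. For fixed $\mathcal O$, let $\rho_i:=\mathbb P_i(R\cap\mathcal O\ne\emptyset)$. The union bound and equation (10) give $\mathbb E[\rho_i]\le\theta$.

The vector $(A^++\Gamma)\rho$ vanishes outside $\mathcal O$. For $l\in\mathcal O$, we have $\rho\ge r_l$ with equality at $l$. Since the off-diagonal entries of $A^+$ are nonpositive, this implies $[(A^++\Gamma)\rho]_l\le1/g_{ll}$. For deterministic $f$, equation (11) therefore gives

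$$
\mathbb E[Q_\gamma(f\rho)]\le\theta\sum_{(i,j)\in E}J_{ij}(\nabla_{ij}f)^2+\sum_l\frac{\theta s_l}{g_{ll}}f_l^2\le\theta\,Q_\gamma(f).
$$

Take $f=G(s)u$, so that $Q_\gamma(f)=u^{\mathsf T}G(s)u$, and substitute $f-f\rho$ in equation (2). Since $Q\le Q_\gamma$,

$$
u^{\mathsf T}\Sigma_{\mathcal O}u\ge2u\cdot(f-f\rho)-Q_\gamma(f-f\rho)=u^{\mathsf T}G(s)u-Q_\gamma(f\rho).
$$

Taking the expectation finishes the proof. ∎

## 5 Behavior of the Bounds on Specific Networks

### 5.1 Fully Connected Model and Grid-Plan City

Suppose that the prior is attractive, that $A$ is invariant under a transitive group of permutations, and that $s<1$ is constant. By uniqueness, $\gamma$ is constant, and equation (3) becomes

$$
G_{ii}(s)=\bar g(\gamma),\qquad s=\gamma\,\bar g(\gamma),\qquad\bar g(\gamma):=\frac1n\operatorname{tr}(A+\gamma I)^{-1}. \tag{21}
$$

In this case, the bounds on the MSE depend only on the eigenvalues of $A$.

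First, take the fully connected model of [1], with $\xi_i=\xi$ and $J_{ij}=J/n$. As $n\to\infty$, equation (21) gives $G_{ii}(s)\to(1-s)/(\xi+J)$. By equation (20), both bounds on $C_{ii}$ in equation (8) tend to $p/(\xi+J)$. We recover exactly the value $[\mathrm{MSE}]=1/(\xi+J)$ found in [1].

Next, let the roads be the edges of a periodic $L\times L$ square grid, and join two roads when they meet, as in [1]. Take constant $\xi$, $J$, and $p=1-q$. Let $L\to\infty$ and then $\xi\to0$. For all sufficiently small $q$, every limiting value of the MSE satisfies

$$
1.81\le8\pi J\,[\mathrm{MSE}]-\ln\frac1q-\ln\ln\frac1q\le2.24 \tag{22}
$$

(appendix C). The logarithmic growth is familiar from trapping in two dimensions. The example shows that the general bounds can be very close: they locate a diverging error within an interval of length less than $0.018/J$.

### 5.2 Necessity of the Transform and of the Assumptions

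*The transform cannot be omitted.* Take a complete graph with $n$ fixed and $\xi=1/n$, and let the common coupling tend to infinity. One observation then determines all the variables, so $C_{ii}(t)\to e^{-nt}$. Equation (21) gives $G_{ii}(s)\to(1-ns)_+$, which vanishes for $s\ge1/n$. Hence no bound $C(t)\preceq c\,G(c't)$ holds with positive absolute constants. In contrast, equation (20) gives $H_{ii}(t)\to e^{-nt}$, the exact value.

*The change of rate in the lower bound cannot be omitted.* An isolated vertex with $\xi=1$ has $G(s)=(1-s)_+$ and $C(t)=e^{-t}$. Appendix C gives stars whose center $0$ satisfies

$$
G_{00}(s)\to\frac{(1-s)_+}{1+s},\qquad C_{00}(t)\to\frac{e^{-t}}{1+t}. \tag{23}
$$

The two mean-field curves agree within a factor two, whereas the true errors differ by the factor $1+t$. Thus $C(t)\succeq c\,H(t)$ fails for every absolute constant $c>0$, and a loss of at least order $\Lambda$ is needed in equation (9).

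*General Gaussian priors behave differently.* Suppose that diagonal dominance is dropped and that equation (3) is written with $A$ in place of $A^+$. Appendix C gives priors for which $C_{00}(t)\to0$ for every $t>0$, while $G_{00}(s)\to1$ for every $s<1/2$. The lower bound then fails for any constants.

## 6 Conclusion

We evaluated the error of Bayesian reconstruction for diagonally dominant Gaussian priors with independently missing elements. On every network, the error covariance is equivalent to the transform (4) of the mean-field solution, in the sense of equation (7). The mean-field solution itself describes designed placements, so the transform measures the cost of placing the sensors independently.

We did not optimize the constant $c_0$ or the power $\lambda^6$ in equation (6). Among the model errors considered in [1], we treated only centered errors in the biases. Matching bounds for errors in the couplings on arbitrary networks are not given here.

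## Appendix A: Mean-Field Equation and Determinantal Sets

Delete $F$ from $V$. The principal minor expansion reads

$$
\det(A+\Gamma)=\sum_{T\subseteq V}\det(A_{V\setminus T})\prod_{i\in T}\gamma_i . \tag{24}
$$

All its coefficients are positive, and the same holds for $A^+$.

*Existence and uniqueness.* Equation (3) forces $\gamma_i=0$ exactly where $s_i=0$. On the remaining set $V'$, write $\gamma_i=e^{z_i}$. The equation then says that $z$ is a stationary point of

$$
\ln\det(A^++\Gamma)-\sum_{i\in V'}s_iz_i .
$$

By equation (24), the first term is the log-partition function of a fully supported distribution on $\{0,1\}^{V'}$. It has a positive definite Hessian, and it is at least $\sum_i(z_i)_+$ minus a constant. Since $0<s_i<1$ on $V'$, the displayed function is strictly convex and tends to infinity with $|z|$.

It therefore has exactly one stationary point, which depends smoothly on $s\in(0,1)^{V'}$. In particular, $\lambda\mapsto G(t/\lambda)$ is continuous except possibly at the finitely many points $\lambda=t_i$, and our integrals are well defined.

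*Proof of Lemma 7.* Choose $T$ with probability proportional to its term in equation (24), and put $\mathcal D=T\cup F$. Replace $A$ by $A+zuu^{\mathsf T}$ in equation (24) and differentiate at $z=0$. This gives $u^{\mathsf T}G(s)u=\mathbb E[u^{\mathsf T}\Sigma_{\mathcal D}u]$.

Differentiation in $\gamma_i$ gives $\mathbb P(i\in T)=\gamma_iG_{ii}$. The Neumann series of $G$ is that of $g$ with signs inserted. Hence $\gamma_iG_{ii}\le\gamma_ig_{ii}=s_i$, with equality for attractive priors.

The last assertion is trivial if $U$ meets $F$. Otherwise, setting $\gamma_i=0$ on $U$ in equation (24) shows that $\mathbb P(\mathcal D\cap U=\emptyset)$ is the principal minor on $U$ of $I-\Gamma^{1/2}G\Gamma^{1/2}$. This matrix is positive semidefinite, and in the attractive case its diagonal entries are $1-s_i$. Hadamard's inequality completes the proof. ∎

## Appendix B: Probability of a Sparsely Observed Region

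We prove Lemma 6. Let $R_1,R_2,\dots$ be the visited sets of independent walks started at $i$, and let $U_m:=R_1\cup\dots\cup R_m$, with $U_0=\emptyset$. Since $t\ge\lambda s$ on $V$, averaging first over $\mathcal O$ gives

$$
\mathbb E[\eta_i^m]=\mathbb E\big[\mathbf 1\{*\notin U_m\}\,e^{-t(U_m\cap V)}\big]\le\mathbb E\big[e^{-\lambda s(U_m)}\big]. \tag{25}
$$

Fix $U\subseteq V\cup\{*\}$, and put $X:=s(R\setminus U)$ for one further walk. By equation (10),

$$
\mathbb E[X]=\sum_{j\notin U}s_jr_j(i)\ge1-s(U).
$$

For the second moment, we use the argument of Khasminskii's lemma (see [12]). If $j$ and $l$ are both visited, one of them is reached no later than the other. The strong Markov property and equation (10) give

$$
\mathbb E[X^2]\le2\sum_{j\notin U}s_jr_j(i)\sum_{l\in V\cup\{*\}}s_lr_l(j)=2\,\mathbb E[X].
$$

Since $\lambda\ge1$, we have $e^{-\lambda X}\le e^{-X/2}\le1-X/2+X^2/8$. Hence

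$$
\mathbb E[e^{-\lambda X}]\le1-\frac{\mathbb E[X]}4\le1-\frac{1-s(U)}4 . \tag{26}
$$

Let $Y_m:=e^{\lambda(1-s(U_m))}$ and $y_m:=\mathbb E[Y_m]$. Equation (26) gives

$$
\mathbb E[Y_{m+1}\mid U_m]\le Y_m-\frac{Y_m\ln Y_m}{4\lambda}.
$$

The function $y\ln y$ is convex, so Jensen's inequality yields

$$
y_{m+1}\le y_m\Big(1-\frac{\ln y_m}{4\lambda}\Big)\le y_m^{\,1-1/(4\lambda)} .
$$

Since $y_0=e^\lambda$, we obtain $\ln y_m\le\lambda e^{-m/(4\lambda)}$. This is at most one for $m\ge4\lambda\ln\lambda$. The right side of equation (25) equals $e^{-\lambda}y_m$, which proves the lemma. ∎

## Appendix C: Calculations for the Examples

*Grid-plan city.* Let $N$ be the unsigned incidence matrix between intersections and roads. The Laplacian of the road graph is $8I-N^{\mathsf T}N$, and that of the square lattice is $8I-NN^{\mathsf T}$. Half of the eigenvalues are therefore those of the lattice, and the other half equal $8$.

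In the bounds (8), the limit $L\to\infty$ is justified by $G_{ii}\le1/\xi$. The limit $\xi\to0$ is monotone, because lowering $\xi$ in equation (21) lowers $\gamma$ and raises $G_{ii}=s/\gamma$. After both limits, the standard expansion of the lattice Green function gives

$$
\bar g(\gamma)=\frac12\int_{[-\pi,\pi]^2}\frac{d^2k/(2\pi)^2}{\gamma+J(4-2\cos k_1-2\cos k_2)}+\frac1{2(\gamma+8J)}
=\frac1{8\pi J}\ln\frac{32J}\gamma+\frac1{16J}+o(1)
$$

as $\gamma\to0$. Substituting $\gamma=s/G_{ii}(s)$, we find

$$
8\pi J\,G_{ii}(s)=\ln\frac1s+\ln\ln\frac1s+\kappa+o(1),\qquad\kappa:=\ln\frac4\pi+\frac\pi2=1.812\ldots
$$

as $s\to0$. It follows that $8\pi J\big(G_{ii}(t/\lambda)-G_{ii}(t)\big)$ tends to $\ln\lambda$ as $t\to0$, and that it is bounded by a constant times $1+|\ln\lambda|$. By dominated convergence,

$$
8\pi J\big(H_{ii}(t)-G_{ii}(t)\big)\to\int_0^\infty\lambda e^{-\lambda}\ln\lambda\,d\lambda=0.422\ldots
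$$

Since $t=q+O(q^2)$, equation (8) gives equation (22).

*Stars.* Give the center $\xi_0=1$ and rate $t$. Attach $m^2$ leaves, each with $\xi=0$, coupling $1/m$, and rate $t/m$. If the center is missing and $k$ leaves are observed, its variance is $1/(1+k/m)$. As $m\to\infty$, we have $k/m\to t$ in probability, which gives the second limit in equation (23).

Now solve equation (3) with $s<1$ at the center and $s/m$ at the leaves. Let $\gamma$ be the common value at the leaves, and put $a:=\gamma/(\gamma+1/m)$. Eliminating the leaves gives

$$
G_{00}=\frac{1-s}{1+ma},\qquad s=ma+a(1-a)G_{00}.
$$

Hence $ma\to s$, which gives the first limit.

*A prior that is not diagonally dominant.* Let $w$ and $z_k,z_k'$ for $1\le k\le m$ be independent standard Gaussian variables. Put

$$
x_0=w,\qquad x_k=z_k,\qquad x_k'=z_k+\frac wm+\frac{z_k'}{m^2}.
$$

Give $x_0$ rate zero and all other variables rate $t$. One fully observed pair reveals $w+z_k'/m$. Therefore

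$$
C_{00}(t)\le m^{-2}+\big(1-(1-e^{-t})^2\big)^m\to0 .
$$

The matrix $G(s)$ is the posterior covariance when each variable is observed with noise precision given by $\gamma$. Conditioning also on $w$ and $z_k'$ shows that its diagonal entries at $x_k$ and $x_k'$ are at least $1/(1+\gamma_k+\gamma_k')$. For $s<1/2$, the mean-field equation then gives $1+\gamma_k+\gamma_k'\le1/(1-2s)$.

Even if $z_k'$ is known, the $k$th pair adds at most $(1+\gamma_k)/m^2$ to the precision of $w$. Hence

$$
1\ge G_{00}(s)\ge\Big(1+\frac1{m(1-2s)}\Big)^{-1}\to1 .
$$

## References

[1] S. Kataoka, M. Yasuda, and K. Tanaka. Bayesian reconstruction of missing observations. arXiv:1404.5793, 2014.

[2] S. Kataoka, M. Yasuda, C. Furtlehner, and K. Tanaka. Traffic data reconstruction based on Markov random field modeling. *Inverse Problems* 30, 025003, 2014.

[3] P. Soven. Coherent-potential model of substitutional disordered alloys. *Phys. Rev.* 156, 809, 1967.

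[4] M. Opper and O. Winther. Adaptive and self-averaging Thouless–Anderson–Palmer mean-field theory for probabilistic modeling. *Phys. Rev. E* 64, 056131, 2001.

[5] P. Sollich and A. Halees. Learning curves for Gaussian process regression: approximations and bounds. *Neural Computation* 14, 1393, 2002.

[6] D. Malzahn and M. Opper. A statistical physics approach for the analysis of machine learning algorithms on real data. *J. Stat. Mech.*, P11001, 2005.

[7] M. J. Urry and P. Sollich. Random walk kernels and learning curves for Gaussian process regression on random graphs. *J. Mach. Learn. Res.* 14, 1801, 2013.

[8] M. Mutný, M. Dereziński, and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. arXiv:1910.11561, 2019.

[9] M. Dereziński, F. Liang, Z. Liao, and M. W. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. arXiv:2006.10653, 2020.

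[10] A. El Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *Advances in Neural Information Processing Systems* 28, 2015.

[11] J. Rauch and M. Taylor. Potential and scattering theory on wildly perturbed domains. *J. Funct. Anal.* 18, 27, 1975; D. Cioranescu and F. Murat. A strange term coming from nowhere. In *Topics in the Mathematical Modelling of Composite Materials*, Birkhäuser, 1997.

[12] A.-S. Sznitman. *Brownian Motion, Obstacles and Random Media*. Springer, 1998.

[13] D. M. Malioutov, J. K. Johnson, and A. S. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *J. Mach. Learn. Res.* 7, 2031, 2006.

[14] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22, 366, 1976.

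[15] V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. *Proc. ACM–SIAM Symposium on Discrete Algorithms*, 2012.

[16] M. Keller, D. Lenz, and R. K. Wojciechowski. *Graphs and Discrete Dirichlet Spaces*. Springer, 2021.
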